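\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Strongly Adaptive Online Learning with Memory\\ via Learning Rate Penalties}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cutkosky and Paschalidis proved that online convex optimization with memory admits a strongly adaptive regret bound that also adapts to the observed gradients. They used it to track adversarial targets in a linear system. We give a short, self-contained proof of this theorem with a different algorithm. The algorithm averages $O(\log T)$ gradient descents by multiplicative weights, after adding to the loss of each one a penalty proportional to its learning rate. The average penalty covers the entire movement of the averaged prediction, and what remains is two textbook telescoping sums. The resulting bound has explicit constants and omits the term of the original that is cubic in the memory length. The tracking guarantee follows.
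\end{abstract}

\section{Introduction}

In adversarial tracking, a controller acts on the linear system
\begin{equation*}
x_{t+1}=A_tx_t+B_tu_t+w_t
\end{equation*}
and tries to keep the state near a target that is announced only after $u_t$ is chosen. Zhang, Cutkosky and Paschalidis \cite{zcp} built a controller whose regret on \emph{every} time interval $\I$ is $\tilde O(\sqrt{|\I|})$ against the best fixed action for that interval. The central result behind it concerns \emph{Online Convex Optimization with Memory} (OCOM). For a domain of radius $R$, memory $H$ and Lipschitz constant $L$, their Theorem~2 provides an algorithm such that, for all $\I\subset[1:T]$,
\begin{equation}\label{eq:original}
\reg_\I=O(RLH^3\log|\I|)+\tilde O\bigg(RLH^2+RH\sqrt{L\sum_{t\in\I}\norm{g_t}}\bigg),
\end{equation}
where $g_t$ is the subgradient observed in round $t$.

The obstacle to (\ref{eq:original}) is that memory makes movement costly. For a single interval, \emph{Online Gradient Descent} (OGD) with the right learning rate balances regret against movement. Different intervals need different rates, so it is natural to average several copies of OGD. But the averaging weights must react quickly to be useful on short intervals, and their movement then threatens the bound on long ones.

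We remove this obstacle with one observation. If each copy uses the \emph{same} learning rate for its iterate and for its weight, then the average moves at a speed of at most a constant times the \emph{average learning rate}. This quantity is linear in the averaging weights, so it can simply be added to the loss that the weights minimize.

\subsection{Our contribution}

\begin{enumerate}
\item We prove a strongly adaptive, gradient-adaptive bound for \emph{Online Linear Optimization} (OLO) with movement cost. The proof takes under a page and invokes no result from online learning. (Section~\ref{sec:olo})
\item We deduce (\ref{eq:original}) under the original assumptions, with explicit constants and without its first term. (Section~\ref{sec:ocom})
\item We recover the tracking guarantee \cite[Theorem~3]{zcp}. Here the reduction is the original one, and we include its proof for completeness. (Section~\ref{sec:tracking})
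\end{enumerate}

The contribution is the proof rather than the rate. We establish the guarantee (\ref{eq:original}) with a new algorithm and do not reanalyze the algorithm of \cite{zcp}. In particular, its comparator-adaptive building block \cite[Theorem~1]{zcp} is no longer needed, and we do not reprove it.

\subsection{Background and notation}

\paragraph{Strong adaptivity with movement cost} We know of three earlier approaches.
\begin{enumerate}
\item The original proof \cite{zcp} starts from a coin-betting algorithm whose wealth is defined implicitly. It then adds a reduction for constraints, a polar decomposition, gradient batching, and a recursive combination of subroutines restarted on geometric-covering intervals. Altogether it uses six lemmas and four auxiliary theorems. The first layer was later simplified and sharpened in \cite{zcp2}.
\item Daniely and Mansour \cite{dm} used the two-expert predictor of Kapralov and Panigrahy \cite{kp}. Building on this, Zhang, Jiang, Yi and Yang \cite{zjyy} obtained the simplest earlier proof known to us. They merge constant-rate copies of OGD one at a time through a chain of such predictors. The analysis needs a confidence function built from $\mathrm{erf}$, a conservative update with several cases, and a speed limit maintained along the chain. Their bound depends on $|\I|$ and not on the observed gradients.
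\item Jacobsen, Esposito, Qiu and Zhang \cite{jeqz} obtained gradient-adaptive bounds that further allow time-varying movement costs and moving comparators. They combine geometric-covering intervals, a new sleeping-experts algorithm with movement cost, and a batching reduction.
\end{enumerate}
Our proof has one layer of averaging. It needs no restarts, interval coverings, batching or special potential functions.

\paragraph{Borrowed ideas} Our weight update is Prod \cite{cms} with multiple learning rates, due to Gaillard, Stoltz and van Erven \cite{gse}. Daniely, Gonen and Shalev-Shwartz \cite{dgs} used an update of this type for strong adaptivity without movement cost. Sharing one rate between an expert and its weight, and tilting the average by that rate, appear in MetaGrad \cite{metagrad}. Bounding weights from below in order to forget the past is classical \cite{hw98,hw01}, and using constant-rate OGD to avoid restarts follows \cite{zjyy}. To our knowledge, the new step is the movement bound (\ref{eq:movement}) for this average, together with its use as a penalty. Appendix~\ref{app:related} discusses related penalties.

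\paragraph{Notation} Norms are Euclidean for vectors and spectral for matrices. $\Pi_\V$ is the Euclidean projection onto $\V$, and $\ball^d(0,R)$ is the centered ball of radius $R$. We write $[a:b]=\{a,\ldots,b\}$ and $x_{a:b}=(x_a,\ldots,x_b)$, and $\log$ is the natural logarithm. For a horizon $T\geq1$, set
\begin{equation*}
K=\lceil\log_2(T+1)\rceil,\qquad \Lambda=1+\log\big(K(T+1)\big)=O(\log(T+1)).
\end{equation*}

\section{Strongly adaptive OLO with movement cost}\label{sec:olo}

We begin in normalized units. Let $\V\subset\R^d$ be a nonempty compact convex set of diameter at most $1$. In round $t$ the player predicts $x_t\in\V$ and then observes $g_t$ with $\norm{g_t}\leq1$. The cost of the round is $\inner{g_t}{x_t}+\norm{x_{t+1}-x_t}$. Our method is Algorithm~\ref{alg:olo}.

\begin{algorithm}[ht]
\caption{Averaging gradient descents with learning rate penalties.\label{alg:olo}}
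\begin{algorithmic}[1]
\REQUIRE A horizon $T$ and a domain $\V$ of diameter at most $1$.
\STATE For $k\in[1:K]$, let $\eta_k=2^{-k-1}$ and $q^k_1=1$, and pick any $y^k_1\in\V$.
\FOR{$t=1,\ldots,T$}
\STATE \label{line:predict}Let $p^k_t=\eta_kq^k_t/\sum_{j}\eta_jq^j_t$ and $\bar\eta_t=\sum_kp^k_t\eta_k$. Predict $x_t=\sum_kp^k_ty^k_t$.
\STATE Observe $g_t$. For all $k$, let
\begin{equation}\label{eq:r}
r^k_t=\inner{g_t}{x_t-y^k_t}+3\norm{g_t}(\bar\eta_t-\eta_k).
\end{equation}
\STATE For all $k$, let $y^k_{t+1}=\Pi_\V(y^k_t-\eta_kg_t)$ and $q^k_{t+1}=\max\{1,(1+\eta_kr^k_t)q^k_t\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The superscript $k$ is an index, and $x_{T+1}$ is also defined by Line~\ref{line:predict}. Think of $y^k_t$ as an expert whose loss is $\inner{g_t}{y^k_t}$ plus the penalty $3\eta_k\norm{g_t}$. Then $r^k_t$ is the average penalized loss minus that of expert $k$. In one round, expert $k$ moves by at most $\eta_k\norm{g_t}$, and its weight changes by a fraction of at most $2\eta_k\norm{g_t}$. Averaging the two effects will give
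\begin{equation}\label{eq:movement}
\norm{x_{t+1}-x_t}\leq3\bar\eta_t\norm{g_t}.
\end{equation}
The right side is exactly the average penalty. An ordinary regret bound for the penalized losses therefore includes the movement cost.

\begin{theorem}\label{thm:olo}
For all $[a:b]\subset[1:T]$ and $u\in\V$, Algorithm~\ref{alg:olo} satisfies
\begin{equation*}
\sum_{t=a}^b\big(\inner{g_t}{x_t-u}+\norm{x_{t+1}-x_t}\big)\leq4\Lambda+9\sqrt{\Lambda\sum_{t=a}^b\norm{g_t}}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The algorithm is deterministic and the bound holds for every gradient sequence, so the adversary may be adaptive. The next two remarks are not needed for the main theorem, and are verified in Appendix~\ref{app:remarks}.

\begin{remark}\label{rem:dynamic}
Suppose that movement in round $t$ has a weight $\lambda_t\in[0,1]$, revealed with $g_t$. Replace $3$ by $3\lambda_t$ in (\ref{eq:r}). For any $u_{a:b}$ in $\V$ with path length $P=\sum_{t=a}^{b-1}\norm{u_{t+1}-u_t}$, the same proof gives
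\begin{equation*}
\sum_{t=a}^b\big(\inner{g_t}{x_t-u_t}+\lambda_t\norm{x_{t+1}-x_t}\big)\leq4(\Lambda+P)+9\sqrt{(\Lambda+P)\sum_{t=a}^b\big(\norm{g_t}^2+\lambda_t\norm{g_t}\big)}.
\end{equation*}
The leading term is that of \cite{jeqz}, up to logarithmic factors.
\end{remark}

\begin{remark}\label{rem:projection}
A round takes $O(dK)$ arithmetic operations and $K$ projections onto $\V$. As in \cite{zcp}, one can instead use $K$ projections onto a ball and a single projection onto $\V$.
\end{remark}

\section{Strongly adaptive OCOM}\label{sec:ocom}

\subsection{Problem setting of OCOM}

We use the setting of \cite[Section~3.1]{zcp}. The domain $\V\subset\ball^d(0,R)$ is compact and convex, and contains $0$. The memory is an integer $H\geq1$.\footnote{This is implicit in (\ref{eq:original}), whose right side vanishes at $H=0$. A memoryless loss can be regarded as having $H=1$.} After predicting $x_t\in\V$, the player receives $l_t:\V^{H+1}\to\R$ and pays $l_t(x_{t-H:t})$, where $x_t=0$ for $t\leq0$.

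Each $l_t$ is $L$-Lipschitz in each of its arguments. Its diagonal $\tilde l_t(x)=l_t(x,\ldots,x)$ is convex and $\tilde G$-Lipschitz, where $0<\tilde G\leq L(H+1)$. As usual, $g_t\in\partial\tilde l_t(x_t)$ denotes a subgradient of norm at most $\tilde G$. The regret on an interval $\I$ is
\begin{equation*}
\reg_\I=\sum_{t\in\I}l_t(x_{t-H:t})-\min_{u\in\V}\sum_{t\in\I}\tilde l_t(u).
\end{equation*}

\subsection{Algorithm and performance guarantee}

Only a change of units is needed. Let $D=2R$ and $\lambda=2LH^2$. Run Algorithm~\ref{alg:olo} on the domain $\V/D$ with gradients $g_t/\lambda$, and predict $D$ times its output.

\begin{theorem}[Main theorem]\label{thm:ocom}
For all intervals $\I\subset[1:T]$, this algorithm satisfies
\begin{equation*}
\reg_\I\leq20RLH^2\Lambda+26RH\sqrt{L\Lambda\sum_{t\in\I}\norm{g_t}}.
\end{equation*}
\end{theorem}

Since $\Lambda$ is logarithmic in $T$, this implies (\ref{eq:original}). The proof, in Appendix~\ref{app:ocom}, is the standard comparison of memory with movement \cite{ahm}.

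\section{Adversarial tracking control}\label{sec:tracking}

\subsection{Problem setting of adversarial tracking}

Following \cite[Section~4.1]{zcp}, consider $x_{t+1}=A_tx_t+B_tu_t+w_t$ with known matrices. States and actions vanish for $t\leq0$, and we take $A_t$, $B_t$ and $w_t$ to vanish for $t<0$. For constants $\gamma\in(0,1]$, $\kappa\geq1$ and $U,W>0$, assume
\begin{equation*}
\norm{A_t}\leq1-\gamma,\qquad\norm{B_t}\leq\kappa,\qquad\norm{u_t}\leq U,\qquad\norm{w_t}\leq W,
\end{equation*}
and write $X=(\kappa U+W)/\gamma$. In round $t$ the controller sees $x_t$ and chooses $u_t\in\R^{d_u}$. The adversary then chooses $w_t$ and reveals a convex loss $l^*_t$, which encodes the target, and the controller pays $l^*_t(x_t,u_t)$. The loss is $L^*$-Lipschitz in each argument on the set $\{(x,u):\norm{x}\leq X,\norm{u}\leq U\}$.

Let $H$ be the least integer with $H\geq2/\gamma$ and $(1-\gamma)^H\leq1/T$. For $\I=[a:b]\subset[H+1:T]$, the comparator class $\mathcal C_\I$ consists of the sequences $u^C_{1:T}$ in $\ball^{d_u}(0,U)$ that are constant on $[a-H:b]$. We write $x^C_t$ for the states that such a sequence produces under the same disturbances.

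\subsection{Reduction to strongly adaptive OCOM}

The reduction of \cite{zcp} discards everything older than $H$ rounds. Define
\begin{equation*}
\hat x_t(u_{t-H:t-1})=\sum_{i=t-H}^{t-1}A_{t-1}\cdots A_{i+1}(B_iu_i+w_i),\qquad f_t(u_{t-H:t})=l^*_t\big(\hat x_t(u_{t-H:t-1}),u_t\big),
\end{equation*}
where an empty product is the identity. Past disturbances can be computed from the observed states, so $f_t$ is available at the end of round $t$. The controller plays the predictions of an OCOM algorithm run on $\ball^{d_u}(0,U)$ with losses $f_t$ and constants $R=U$, $L=\kappa L^*$ and $\tilde G=2\kappa L^*/\gamma$.

\begin{theorem}\label{thm:tracking}
For any OCOM algorithm, any interval $\I\subset[H+1:T]$ and any $u^C_{1:T}\in\mathcal C_\I$,
\begin{equation*}
\sum_{t\in\I}\big[l^*_t(x_t,u_t)-l^*_t(x^C_t,u^C_t)\big]\leq2L^*X+\reg_\I,
\end{equation*}
where $\reg_\I$ is the OCOM regret on the losses $f_t$. With the algorithm of Theorem~\ref{thm:ocom}, the right side is at most
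\begin{equation*}
2L^*X+\kappa L^*U\Big(20H^2\Lambda+37H\sqrt{\Lambda|\I|/\gamma}\Big)=\tilde O\big(\sqrt{|\I|}\big),
\end{equation*}
where $\tilde O(\cdot)$ hides problem constants and powers of $\log T$.
\end{theorem}

\section{Conclusion}

When each expert shares a learning rate with its weight, the movement of the averaged prediction is bounded by a linear function of the averaging weights. Adding this function to the loss reduces strongly adaptive learning with memory to the usual analyses of Prod and gradient descent. The guarantee for adversarial tracking comes with it.

\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:related} compares our penalty with earlier ones. Appendices~\ref{app:proof} and~\ref{app:ocom} together form the whole proof of the main theorem. Appendix~\ref{app:tracking} treats tracking.

\section{Additional discussion of existing works}\label{app:related}

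Charging each expert for its own movement is an established technique for dynamic regret on $[1:T]$ \cite{sader,zwz}. There the weights share one small learning rate, which limits their movement but is too slow for short intervals. For strongly convex losses, Li and Zhang \cite{lz} double this charge and use fixed share, so that the surplus and the curvature together absorb the movement of the weights. Our losses need not have curvature, and the movement of the weights is absorbed by matching the two learning rates of each expert.

A loss correction proportional to an expert's learning rate is also the central device of Chen, Luo and Wei \cite{clw}. They use it to cancel a stability term of mirror descent, whereas ours cancels the movement cost.

\section{Details on strongly adaptive OLO with movement cost}

\subsection{Analysis of Algorithm~\ref{alg:olo}}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:olo}]
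Each $x_t$ is a convex combination of points of $\V$, so it lies in $\V$. Since $\V$ has diameter at most $1$, $0<\eta_k\leq1/4$ and $\norm{g_t}\leq1$, the definition (\ref{eq:r}) gives
\begin{equation}\label{eq:basic}
\sum_kp^k_tr^k_t=0,\qquad|r^k_t|\leq2\norm{g_t},\qquad|\eta_kr^k_t|\leq\tfrac12.
\end{equation}

\medskip\noindent\textbf{Step 1}\quad The average penalty covers the movement.\medskip

Let $\rho^k_t=q^k_{t+1}/q^k_t$. Since $q^k_t\geq1$, this ratio lies between $1$ and $1+\eta_kr^k_t$, so $|\rho^k_t-1|\leq2\eta_k\norm{g_t}$. The vector $(p^k_t\rho^k_t)_k$ is proportional to $(p^k_{t+1})_k$, so $\sum_kp^k_t\rho^k_t(y^k_{t+1}-x_{t+1})=0$. Therefore
\begin{equation*}
x_{t+1}-x_t=\sum_kp^k_t\Big[(y^k_{t+1}-y^k_t)+(\rho^k_t-1)(y^k_{t+1}-x_{t+1})\Big].
\end{equation*}
The first term in the bracket has norm at most $\eta_k\norm{g_t}$, because projection is nonexpansive. The second has norm at most $2\eta_k\norm{g_t}$. This proves (\ref{eq:movement}). Together with (\ref{eq:r}), it gives for every $k$
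\begin{equation}\label{eq:split}
\inner{g_t}{x_t-u}+\norm{x_{t+1}-x_t}\leq r^k_t+\inner{g_t}{y^k_t-u}+3\eta_k\norm{g_t}.
\end{equation}

\medskip\noindent\textbf{Step 2}\quad Two telescoping sums.\medskip

By (\ref{eq:basic}), the numbers $(1+\eta_kr^k_t)q^k_t$ are positive and sum to $\sum_kq^k_t$. Taking the maximum with $1$ adds at most $1$ to each of them. Hence $\sum_kq^k_t\leq Kt$, and $q^k_{b+1}/q^k_a\leq K(T+1)$. Using $z-z^2\leq\log(1+z)$ for $|z|\leq1/2$, we also have
\begin{equation*}
\eta_kr^k_t-4\eta_k^2\norm{g_t}^2\leq\log(1+\eta_kr^k_t)\leq\log q^k_{t+1}-\log q^k_t.
\end{equation*}
Summing over $[a:b]$,
\begin{equation}\label{eq:prod}
\sum_{t=a}^br^k_t\leq\frac{\Lambda-1}{\eta_k}+4\eta_k\sum_{t=a}^b\norm{g_t}^2.
\end{equation}
Next, as in \cite{zinkevich}, nonexpansiveness gives $\norm{y^k_{t+1}-u}^2\leq\norm{y^k_t-u}^2-2\eta_k\inner{g_t}{y^k_t-u}+\eta_k^2\norm{g_t}^2$. Summing over $[a:b]$ and using $\norm{y^k_a-u}\leq1$,
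\begin{equation}\label{eq:ogd}
\sum_{t=a}^b\inner{g_t}{y^k_t-u}\leq\frac1{2\eta_k}+\frac{\eta_k}2\sum_{t=a}^b\norm{g_t}^2.
\end{equation}

\medskip\noindent\textbf{Step 3}\quad Choosing the expert.\medskip

Let $S=\sum_{t=a}^b\norm{g_t}\leq T$. By (\ref{eq:split}), (\ref{eq:prod}), (\ref{eq:ogd}) and $\norm{g_t}^2\leq\norm{g_t}$, the left side of the theorem is at most $\Lambda/\eta_k+8\eta_kS$ for every $k$. If $S=0$, take $k=1$. Otherwise let $\eta^*=\sqrt{\Lambda/(8S)}$, and note that
\begin{equation}\label{eq:grid}
\eta^*\geq\frac1{4\sqrt T}\geq\frac1{2(T+1)}\geq\eta_K.
\end{equation}
Take the largest $\eta_k\leq\eta^*$. Either $\eta_k=1/4$ or $\eta_k>\eta^*/2$, so
\begin{equation*}
\frac\Lambda{\eta_k}+8\eta_kS\leq4\Lambda+\frac{2\Lambda}{\eta^*}+8\eta^*S=4\Lambda+3\sqrt{8\Lambda S}\leq4\Lambda+9\sqrt{\Lambda S}.\qedhere
\end{equation*}
\end{proof}

\subsection{Verification of the remarks}\label{app:remarks}

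\paragraph{Remark~\ref{rem:dynamic}} Since $\lambda_t\in[0,1]$, both (\ref{eq:basic}) and (\ref{eq:movement}) still hold, and so does (\ref{eq:prod}). Inequality (\ref{eq:split}) holds with $u_t$ in place of $u$, once the movement and the last term are multiplied by $\lambda_t$. Since $\norm{y-u_{t+1}}^2-\norm{y-u_t}^2\leq2\norm{u_{t+1}-u_t}$ for $y\in\V$, the right side of (\ref{eq:ogd}) grows by at most $P/\eta_k$. Now repeat Step~3 with $\Lambda+P$ in place of $\Lambda$ and with $S=\sum_{t=a}^b(\norm{g_t}^2+\lambda_t\norm{g_t})$. As $S\leq2T$, (\ref{eq:grid}) remains valid.

\paragraph{Remark~\ref{rem:projection}} We use the reduction of Cutkosky \cite{cutkosky}. Run the rescaled algorithm on a ball containing $\V$, call its output $\tilde x_t$, and predict $x_t=\Pi_\V(\tilde x_t)$. This does not increase movement. Let $n_t$ be the unit vector along $\tilde x_t-x_t$, or $0$ if $\tilde x_t=x_t$. Return $\tilde g_t=g_t+\max\{0,-\inner{g_t}{n_t}\}n_t$ to the algorithm. Then $\norm{\tilde g_t}\leq\norm{g_t}$ and $\inner{\tilde g_t}{n_t}\geq0$. For $u\in\V$ we also have $\inner{n_t}{x_t-u}\geq0$, so
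$\inner{g_t}{x_t-u}\leq\inner{\tilde g_t}{x_t-u}\leq\inner{\tilde g_t}{\tilde x_t-u}$.
The bound for the ball therefore applies to $x_t$ and $g_t$. With the ball $\ball^d(0,R)$, Theorem~\ref{thm:ocom} is unchanged.

\section{Details on strongly adaptive OCOM}\label{app:ocom}

\begin{proof}[Proof of Theorem~\ref{thm:ocom}]
Fix $\I=[a:b]$ and $u\in\V$. Write $S=\sum_{t=a}^b\norm{g_t}$ and $M=\sum_{t=a}^b\norm{x_{t+1}-x_t}$. The set $\V/D$ has diameter at most $1$, and $\norm{g_t}\leq L(H+1)\leq\lambda$. Thus Theorem~\ref{thm:olo} applies, and multiplying its conclusion by $\lambda D$ gives
\begin{equation}\label{eq:scaled}
\sum_{t=a}^b\inner{g_t}{x_t-u}+\lambda M\leq4\lambda D\Lambda+9D\sqrt{\lambda\Lambda S}.
\end{equation}
By the Lipschitz property of $l_t$ and the convexity of $\tilde l_t$,
\begin{equation*}
l_t(x_{t-H:t})-\tilde l_t(u)\leq\inner{g_t}{x_t-u}+L\sum_{h=1}^H\norm{x_t-x_{t-h}}.
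\end{equation*}
For each $h$ we have $\sum_{t=a}^b\norm{x_t-x_{t-h}}\leq hD+hM$. Indeed, at most $h$ terms have $t<a+h$, and each of them is at most $D$. The triangle inequality splits every other term into single steps within $\I$, and each step is used at most $h$ times. Since $L\sum_{h=1}^Hh\leq\lambda$ and $\Lambda\geq1$, (\ref{eq:scaled}) yields
\begin{equation*}
\sum_{t=a}^b\big[l_t(x_{t-H:t})-\tilde l_t(u)\big]\leq\sum_{t=a}^b\inner{g_t}{x_t-u}+\lambda M+\lambda D\leq5\lambda D\Lambda+9D\sqrt{\lambda\Lambda S}.
\end{equation*}
Substitute $D=2R$ and $\lambda=2LH^2$, and use $18\sqrt2\leq26$.
\end{proof}

\section{Details on adversarial tracking control}\label{app:tracking}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
The argument is that of \cite{zcp}. For any actions of norm at most $U$, we have $\norm{x_{t+1}}\leq(1-\gamma)\norm{x_t}+\gamma X$. A trajectory started at $0$ therefore has norm at most $X$. This applies to $x_t$, and also to $\hat x_t$, which is the state reached by starting from $0$ at time $t-H$. Since $x_t-\hat x_t=A_{t-1}\cdots A_{t-H}x_{t-H}$,
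\begin{equation}\label{eq:truncation}
\big|l^*_t(x_t,u_t)-f_t(u_{t-H:t})\big|\leq L^*X(1-\gamma)^H\leq L^*X/T.
\end{equation}

The map $\hat x_t$ is affine, and it is $\kappa(1-\gamma)^{h-1}$-Lipschitz in $u_{t-h}$. Hence $f_t$ is convex and $\kappa L^*$-Lipschitz in each argument. Its diagonal $\tilde f_t(u)=f_t(u,\ldots,u)$ is convex, with Lipschitz constant at most $L^*(1+\kappa/\gamma)\leq\tilde G$. Also $\tilde G\leq L(H+1)$, because $H\geq2/\gamma$. So the losses $f_t$ form an OCOM problem with the stated constants.

For $t\in\I$, the comparator satisfies $f_t(u^C_{t-H:t})=\tilde f_t(u^C_b)$. Applying (\ref{eq:truncation}) to both the controller and the comparator,
\begin{equation*}
\sum_{t\in\I}\big[l^*_t(x_t,u_t)-l^*_t(x^C_t,u^C_t)\big]\leq2L^*X+\sum_{t\in\I}\big[f_t(u_{t-H:t})-\tilde f_t(u^C_b)\big]\leq2L^*X+\reg_\I.
\end{equation*}
The explicit bound follows from Theorem~\ref{thm:ocom}, using $\norm{g_t}\leq2\kappa L^*/\gamma$ and $26\sqrt2\leq37$. It is $\tilde O(\sqrt{|\I|})$ because $H\leq1+\gamma^{-1}\max\{2,\log T\}$.
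\end{proof}

\end{document}
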